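\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{On the Worst-Case Rate of the Stochastic Optimistic Gradient Method\\ with Additive Noise and Nonincreasing Correction Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bo\c{t} and Schindler attached to a monotone and $L$-Lipschitz continuous equation $M(x)=0$ a stochastic differential equation with correction term, whose explicit discretization is the stochastic Optimistic Gradient Descent Ascent method. With tuned parameters, their continuous time bound for the mean of $\|M\|^2$ is of order $t^{-1/2}$. We determine how much of this rate survives discretization when the evaluation errors are independent, identically distributed and do not depend on the state. Among all predetermined parameter sequences in $[0,1/L]$ with nonincreasing correction parameter, the best worst-case order of $\E\|M(x^k)\|^2$ within $K$ evaluations is exactly $K^{-3/8}$. For each large $K$, one convex-concave problem on $\R^3\times\R^3$ gives the lower bound for all such sequences and all iterates. An explicit horizon-dependent schedule attains it at the last iterate, in every dimension. If the correction parameter is constant, the exact order is $K^{-1/3}$.
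\end{abstract}

\noindent\textbf{Key Words.} monotone equation, correction term, stochastic optimistic gradient method, additive noise, lower bounds

\section{Introduction}\label{sec1}

Let $M:\R^n\to\R^n$ be monotone and $L$-Lipschitz continuous, and suppose that
\begin{align}\label{eq:M}
M(x)=0
\end{align}
has a solution within distance $D$ of a given starting point. The main example is $M=(\nabla_x\Phi,-\nabla_y\Phi)$ for a smooth convex-concave function $\Phi$, in which case the solutions are the saddle points of $\Phi$.

Building on the deterministic dynamics of Attouch and Svaiter \cite{AS}, Bo\c{t} and Schindler \cite{BS} approached \eqref{eq:M} through
\begin{align}\tag{SDE-M}\label{SDE}
d\big(X(t)+\mu(t)M(X(t))\big)=-(\gamma(t)-\dot\mu(t))M(X(t))\,dt+\Sigma(t,X(t))\,dW(t),
\end{align}
where the correction parameter $\mu$ is nonincreasing. Take $\gamma$ and $\mu$ constant. One evaluation of $M$ per unit of time, with an error of variance $\sigma^2$, corresponds to $\|\Sigma\|_F=\gamma\sigma$. Then \cite[Theorem 3.1]{BS} gives
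\begin{align}\label{eq:cont}
\E\left(\frac1t\int_0^t\|M(X(s))\|^2ds\right)\le\frac{(1+L\mu)^2D^2}{2\gamma\mu t}+\frac{\gamma\sigma^2}{2\mu},
\end{align}
and the right-hand side equals $2LD\sigma/\sqrt t$ for $\mu=1/L$ and $\gamma=2D/(\sigma\sqrt t)$.

The explicit discretization of \eqref{SDE}, with $z^k$ in the role of $X+\mu M(X)$ and $\gamma_k$ in the role of $\gamma-\dot\mu$, is the stochastic Optimistic Gradient Descent Ascent method
\begin{align}\tag{OGDA}\label{OG}
x^k:=z^k-\mu_kg^{k-1},\qquad g^k:=M(x^k)+\xi_k,\qquad z^{k+1}:=z^k-\gamma_kg^k\qquad\forall k\ge0,
\end{align}
where $g^{-1}:=0$. For $\gamma_k=\mu_k=\gamma$ this is the recursion $x^{k+1}=x^k-2\gamma g^k+\gamma g^{k-1}$ of \cite[Section 4.1]{BS}. The bound proved there contains a term of order $\sigma^2$, however small $\gamma$ is. We ask how far that bound can be improved by separating the two parameters and letting them vary, and in particular whether the rate of \eqref{eq:cont} can be reached. We study the simplest noise model, which corresponds to a diffusion term independent of the state.

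\begin{defi}\label{def}
(i) The class $\mathcal P(L,D,\sigma)$ consists of all problems, in any dimension, given by a monotone and $L$-Lipschitz continuous operator $M$, a deterministic point $z^0$ within distance $D$ of a zero $x^*$ of $M$, and independent copies $(\xi_k)_{k\ge0}$ of a random vector $\xi$ with $\E\xi=0$ and $\E\|\xi\|^2\le\sigma^2$.

(ii) A schedule $(\gamma_k,\mu_k)_{k\ge0}$ is admissible if it is deterministic, $\gamma_k,\mu_k\in[0,1/L]$ for all $k\geq0$, and $(\mu_k)_{k\ge0}$ is nonincreasing.
\end{defi}

Throughout the paper we assume $0<\sigma\le LD$, and we measure the number $K$ of evaluations by
\begin{align*}
N:=\frac{\sigma^2K}{L^2D^2}.
\end{align*}
In this notation the tuned bound \eqref{eq:cont} at time $t=K$ is $2\sigma^2N^{-1/2}$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line, and $\F_k$ is the $\sigma$-algebra generated by $\xi_0,\dots,\xi_{k-1}$.

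\subsection{Related works}

The optimistic method goes back to Popov \cite{Pop}. The separation of the two step sizes under noise is due to Hsieh, Iutzeler, Malick and Mertikopoulos \cite{HIMM} for the Extragradient method, and to Hsieh, Antonakopoulos, Cevher and Mertikopoulos \cite{HACM} for \eqref{OG}. These works allow state-dependent noise. For constant parameters their estimates add a term of order $L\mu\sigma^2$ to the two terms of \eqref{eq:cont}, which leads to the order $K^{-1/4}$ for the averaged squared norm of the operator. We know of no better guarantee in the literature for \eqref{OG} on $\mathcal P(L,D,\sigma)$. For the Extragradient method and affine operators, the additional term disappears \cite[Theorem 5]{HIMM}.

On the negative side, the stochastic Extragradient method with equal step sizes fails on a bilinear problem \cite[Proposition 1]{HIMM}. Lower bounds and divergence examples for variants that shuffle or reuse samples are given by Chae, Yun and Kim \cite{CYK} and by Yoon and Loizou \cite{YL}. These results do not cover independent samples with separated step sizes.

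Other algorithms can be faster than \eqref{SDE} itself. Recursive regularization yields the order $1/K$ up to logarithms, as shown by Chen and Luo \cite{CL} and by Lee and Kim \cite{LK}. Our lower bounds therefore concern the iterates of \eqref{OG}, and not the oracle complexity of \eqref{eq:M}.

We use several known ideas. Random perturbations as a smoothing device appear in \cite{DBW,YNS}, and the noise of the algorithm itself is viewed in this way in \cite{KLY}. Stages of geometrically decreasing length, with the analysis restarted at a good iterate of each stage, come from Jain, Nagaraj and Netrapalli \cite{JNN}. Comparison with a noiseless trajectory started at an earlier iterate is used by Cortild, Cartis and Peypouquet \cite{CCP}. Lemma \ref{lem:smooth}(ii) is an instance of the Br{\o}ndsted--Rockafellar property for enlargements \cite{BuS}. Lemma \ref{lem:avg} is a version of the Poisson equation technique of stochastic approximation \cite{BMP}.

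\subsection{Our contributions}

In Section \ref{sec2} we give, for $N$ larger than an absolute constant, an admissible schedule depending on $K,L,D,\sigma$ such that
\begin{align*}
\E\|M(x^K)\|^2\le C\sigma^2N^{-3/8}=C(LD)^{3/4}\sigma^{5/4}K^{-3/8}
\end{align*}
on all of $\mathcal P(L,D,\sigma)$ (Theorem \ref{thm:upper}). The noise in the correction term smooths $M$. Relative to the smoothed operator, the discretization adds to \eqref{eq:cont} only a term of order $(L\mu)^3\sigma^2$. Balancing the three terms gives the exponent $3/8$, and letting $\mu_k$ decrease removes the smoothing.

In Section \ref{sec3} we show that this cubic term is real. For $N\ge1$ we construct a minimax problem on $\R^3\times\R^3$, with bounded isotropic noise, on which $\E\|M(x^k)\|^2\ge c\sigma^2N^{-3/8}$ for every admissible schedule and every $k\le K$ (Theorem \ref{thm:lower}). In this example the noisy correction term turns the unique solution into a repelling point of the averaged dynamics, unless $\mu_k$ is small. Thus no admissible schedule reaches the continuous time rate, and Theorem \ref{thm:upper} is sharp in $K$, $L$, $D$ and $\sigma$.

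In Section \ref{sec4} we show that, for large $N$, the best order among admissible schedules with constant $\mu_k$ is $\sigma^2N^{-1/3}$ (Theorem \ref{thm:const}). Hence the optimal rate requires a time-dependent correction parameter.

\section{Discrete time system: upper bounds in expectation}\label{sec2}

Replacing $(M,\xi,\gamma_k,\mu_k)$ by $(M/L,\xi/L,L\gamma_k,L\mu_k)$ changes neither the iterates nor $N$. In the lemmas and proofs of this section we therefore take $L=1$, so that $\sigma\le D$. We write $\|Y\|_2:=(\E\|Y\|^2)^{1/2}$ and, for $\beta\ge0$,
\begin{align*}
M^\beta(x):=\E M(x-\beta\xi).
\end{align*}

\begin{lem}\label{lem:smooth}
(i) The operator $M^\beta$ is monotone and $1$-Lipschitz continuous, and for all $x\in\R^n$
\begin{align*}
\|M^\beta(x)-M(x)\|\le\beta\sigma,\qquad\|M(x-\beta\xi)-M^\beta(x)\|_2\le\beta\sigma,\qquad0\le-\E\langle M(x-\beta\xi),\xi\rangle\le\beta\sigma^2.
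\end{align*}
(ii) Let $\bar\beta,\eps>0$ and $\beta,\beta'\in[0,\bar\beta]$. There is a continuous map $p\mapsto p'$ on $\R^n$ such that
\begin{align*}
\|M^{\beta'}(p')-M^\beta(p)\|\le\eps\quad\text{and}\quad\|p'-p\|\le\bar\beta^2\sigma^2/\eps.
\end{align*}
\end{lem}

\begin{proof}
(i) Averaging preserves monotonicity and the Lipschitz constant. The inequalities follow from $\|M(x-\beta\xi)-M(x)\|\le\beta\|\xi\|$, from $\langle M(x)-M(x-\beta\xi),\xi\rangle\ge0$ and from $\E\xi=0$.

(ii) Let $\tau:=\bar\beta^2\sigma^2/\eps^2$ and $p':=(\Id+\tau M^{\beta'})^{-1}(p+\tau M^\beta(p))$. With $v:=M^{\beta'}(p')-M^\beta(p)$ we have $p'-p=-\tau v$. By monotonicity and the last estimate in (i),
\begin{align*}
0\le\E\langle M(p'-\beta'\xi)-M(p-\beta\xi),\,p'-p-(\beta'-\beta)\xi\rangle\le-\tau\|v\|^2+\bar\beta^2\sigma^2.
\end{align*}
Hence $\|v\|\le\eps$ and $\|p'-p\|\le\tau\eps$.
\end{proof}

The next lemma treats a stretch of iterations with constant parameters.

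\begin{lem}\label{lem:stage}
There are absolute constants $c_0>0$ and $C_*\ge1$ with the following property. Let the parameters be deterministic and lie in $[0,1/20]$. Let $0\le a<a'$ and $(\gamma_k,\mu_k)=(\gamma,\mu)$ for $a\le k<a'$, where $\gamma,\mu>0$ and $\mu+\gamma/\mu\le c_0$. Let $p$ be square-integrable and $\F_a$-measurable. Set
\begin{align*}
\bar M:=M^{\gamma+\mu},\quad r_k:=\|\bar M(z^k)\|_2,\quad\varrho:=\|\bar M(p)\|_2,\quad
\delta^2:=\Big(\mu+\frac\gamma\mu\Big)\varrho^2+\Big(\mu^3+\frac\gamma\mu\Big)\sigma^2.
\end{align*}
Then there is an $\F_a$-measurable $\tilde p$ with $\|\bar M(\tilde p)\|_2\le(1+\mu)\varrho$ and
\begin{align}\label{eq:stage}
\|z^{a'}-\tilde p\|_2^2+\gamma\mu\sum_{k=a+2}^{a'-1}(r_k-\varrho)_+^2\le C_*\Big(\|z^a-p\|_2^2+(a'-a)\gamma\mu\delta^2\Big).
\end{align}
\end{lem}

\begin{proof}
Let $\beta:=\gamma+\mu\le2\mu$, $m^k:=M(x^k)$ and $R_k:=\|M(z^k)\|_2+\sigma\le r_k+2\sigma$. We have $\|g^k\|_2\le R_k+\|g^{k-1}\|_2/20$ and $|R_{k+1}-R_k|\le\|g^k\|_2/20$. By induction, $\|g^k\|_2\le2R_k$ and $|R_{k+1}-R_k|\le R_k/10$ for all $k$. Consequently,
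\begin{align}\label{eq:g}
\|g^i\|_2\le C(r_k+\sigma)\quad\text{whenever }|i-k|\le3.
\end{align}

We compare $z^k$ with the noiseless sequence defined by $p^a:=p$ and
\begin{align*}
q^k:=(\Id+\mu\bar M)^{-1}(p^k),\qquad v^k:=\bar M(q^k),\qquad p^{k+1}:=p^k-\gamma v^k.
\end{align*}
All these vectors are $\F_a$-measurable. By Lemma \ref{lem:yosida}, $\|v^k\|_2\le\varrho$ and $\|\bar M(p^k)\|_2\le(1+\mu)\varrho$. We set $\tilde p:=p^{a'}$, $d_k:=\|z^k-p^k\|_2$ and $t_k:=\|\bar M(z^k)-v^k\|_2$. Then $r_k\le t_k+\varrho$ and $r_k\le d_k+2\varrho$. The latter inequality and \eqref{eq:g} give
\begin{align}\label{eq:first}
d_{k+1}\le Cd_k+C\gamma(\varrho+\sigma)\qquad\text{for }a\le k<a',
\end{align}
which we use only for $k\le a+1$.

For $a<i<a'$ we can write $x^i=y^i-\beta\xi_{i-1}$, where $y^i:=z^{i-1}-\beta m^{i-1}$ is $\F_{i-1}$-measurable. Thus
\begin{align*}
G^i:=\E(m^i\,|\,\F_{i-1})=\bar M(y^i)\quad\text{and}\quad\|m^i-G^i\|_2\le2\mu\sigma.
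\end{align*}
Fix $k$ with $a+2\le k<a'$ and let $i\in\{k-1,k\}$. By \eqref{eq:g}, $\|z^{i-1}-z^k\|_2\le C\gamma(r_k+\sigma)$ and $\|x^{i-1}-z^k\|_2\le C\mu(r_k+\sigma)$. Since $\|M(z^k)\|_2\le r_k+\beta\sigma$, the second bound implies $\|m^{i-1}\|_2\le C(r_k+\mu\sigma)$. Therefore
\begin{align}\label{eq:Delta}
\|G^i-\bar M(z^k)\|_2\le\|y^i-z^k\|_2\le\Delta:=C\big(\mu r_k+(\gamma+\mu^2)\sigma\big)\qquad\text{for }i\in\{k-1,k\}.
\end{align}

From $z^k-p^k=(y^k-q^k)+\mu(m^{k-1}-v^k)-\gamma\xi_{k-1}$ we obtain, by conditioning on $\F_{k-1}$,
\begin{align*}
\E\langle m^k-v^k,z^k-p^k\rangle=\E\langle G^k-v^k,y^k-q^k\rangle-\gamma\E\langle m^k,\xi_{k-1}\rangle+\mu\E\langle G^k-v^k,m^{k-1}-v^k\rangle.
\end{align*}
The first two summands, signs included, are nonnegative by Lemma \ref{lem:smooth}(i). For the third one we use that $G^{k-1}-v^k$ is $\F_{k-2}$-measurable, and hence orthogonal in $L^2$ to $m^{k-1}-G^{k-1}$. Together with \eqref{eq:Delta} and $\mu^2\sigma r_k\le\mu r_k^2+\mu^3\sigma^2$, this gives
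\begin{align*}
\E\langle G^k-v^k,m^{k-1}-v^k\rangle&=\E\langle G^k-v^k,G^{k-1}-v^k\rangle+\E\langle G^k-G^{k-1},m^{k-1}-G^{k-1}\rangle\\
&\ge\frac12t_k^2-3\Delta^2-4\mu\sigma\Delta\ \ge\ \frac12t_k^2-C\mu r_k^2-C\Big(\mu^3+\frac\gamma\mu\Big)\sigma^2.
\end{align*}
It follows that
\begin{align*}
d_{k+1}^2&=d_k^2-2\gamma\E\langle m^k-v^k,z^k-p^k\rangle+\gamma^2\|g^k-v^k\|_2^2\\
&\le d_k^2-\gamma\mu t_k^2+C\gamma\mu\Big(\mu+\frac\gamma\mu\Big)r_k^2+C\gamma\mu\delta^2\ \le\ d_k^2-\frac{\gamma\mu}2t_k^2+C\gamma\mu\delta^2,
\end{align*}
where the last step uses $r_k\le t_k+\varrho$ and requires $c_0$ to be small. We sum over $k$ and use $t_k\ge(r_k-\varrho)_+$. The first two steps are covered by \eqref{eq:first}, because $\gamma^2(\varrho^2+\sigma^2)\le\gamma\mu\delta^2$. This proves \eqref{eq:stage}.
\end{proof}

We now define the schedule. Let $\lambda:=N^{-1/8}$ and let $I$ be the largest integer with $4^{-I}K\ge3$. Choose $0=a_0<a_1<\dots<a_{I+1}=K$ such that $a_{j+1}-a_j=\lfloor4^{-j}K\rfloor$ for $1\le j\le I$, and set
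\begin{align}\label{eq:schedule}
\mu_k:=\frac{\lambda}{64^jL}\quad\text{and}\quad\gamma_k:=\frac{\lambda^4}{256^jL}\quad\text{for }a_j\le k<a_{j+1},\qquad\mu_k:=\gamma_k:=0\quad\text{for }k\ge K.
\end{align}

\begin{thm}\label{thm:upper}
There are absolute constants $C$ and $N_0$ such that, if $0<\sigma\le LD$ and $N\ge N_0$, then the schedule \eqref{eq:schedule} is admissible and, for every problem in $\mathcal P(L,D,\sigma)$,
\begin{align*}
\E\|M(x^K)\|^2\le C\sigma^2N^{-3/8}.
\end{align*}
\end{thm}

\begin{proof}
Admissibility is clear, and $x^K=z^K$. For $j\ge0$ let
\begin{align*}
\mu_{(j)}:=64^{-j}\lambda,\quad\gamma_{(j)}:=256^{-j}\lambda^4,\quad\eps_j:=2^{-j}\lambda^{3/2}\sigma,\quad\rho_j:=512^{-j}D.
\end{align*}
Let $\beta_j:=\gamma_{(j)}+\mu_{(j)}$ for $j\le I$, and $\beta_{I+1}:=0$. Define $C_0:=512(2\sqrt{C_*}+1)$ and $C_1:=2+\sqrt{6C_*(C_0^2+4)}$. We take $N_0$ so large that Lemma \ref{lem:stage} applies to every stage and $(1+2C_1)\eps_0\le\lambda\sigma$. Since $K\ge N$, we may also assume that every stage satisfies $a_{j+1}-a_j-2\ge4^{-j}K/6$. From $K\lambda^8\sigma^2=D^2$, $\sigma\le D$ and $\lambda\le1/20$ we get
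\begin{align}\label{eq:rel}
\rho_j^2=4^{-j}K\gamma_{(j)}\mu_{(j)}\eps_j^2\quad\text{and}\quad\beta_j^2\sigma^2/\eps_j\le4\sqrt\lambda\,\sigma\,2048^{-j}\le\rho_j.
\end{align}
Suppose that Lemma \ref{lem:stage} is applied within stage $j$ with $\varrho\le\lambda\sigma$. Then $\mu\varrho\le\eps_j$ and $\delta^2\le4\eps_j^2$, so the right-hand side of \eqref{eq:stage} is at most $C_*(\|z^a-p\|_2^2+4\rho_j^2)$.

We claim that for $0\le j\le I+1$ there is an $\F_{a_j}$-measurable $p_j$ with
\begin{align}\label{eq:ind}
\|z^{a_j}-p_j\|_2\le C_0\rho_j\quad\text{and}\quad\|M^{\beta_j}(p_j)\|_2\le\eps_0+C_1\sum_{i<j}\eps_i.
\end{align}
The last quantity never exceeds $(1+2C_1)\eps_0\le\lambda\sigma$. For $j=0$ we apply Lemma \ref{lem:smooth}(ii) to $x^*$ with $\beta=0$, $\beta'=\bar\beta=\beta_0$ and $\eps=\eps_0$, and use \eqref{eq:rel}.

Assume \eqref{eq:ind} for some $j\le I$. Lemma \ref{lem:stage}, applied to the whole stage with $p=p_j$, yields a deterministic index $k\in[a_j+2,a_{j+1})$ with
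\begin{align*}
\|M^{\beta_j}(z^k)\|_2\le\|M^{\beta_j}(p_j)\|_2+(C_1-2)\eps_j\le\lambda\sigma.
\end{align*}
We apply the lemma once more, now with $a=k$, $a'=a_{j+1}$ and $p=z^k$. This gives $\tilde p$ with
\begin{align*}
\|z^{a_{j+1}}-\tilde p\|_2\le2\sqrt{C_*}\rho_j\quad\text{and}\quad\|M^{\beta_j}(\tilde p)\|_2\le\|M^{\beta_j}(z^k)\|_2+\eps_j.
\end{align*}
Finally, let $p_{j+1}$ be the image of $\tilde p$ under the map of Lemma \ref{lem:smooth}(ii) with $\beta=\bar\beta=\beta_j$, $\beta'=\beta_{j+1}$ and $\eps=\eps_j$. This moves the point by at most $\rho_j$ and changes the operator value by at most $\eps_j$. Since $\rho_j=512\rho_{j+1}$, we obtain \eqref{eq:ind} for $j+1$.

By \eqref{eq:rel} and the choice of $I$ we have $\rho_{I+1}\le2\eps_0$. Hence \eqref{eq:ind} for $j=I+1$ gives $\|M(z^K)\|_2\le(1+2C_1+2C_0)\eps_0$, and $\eps_0^2=\sigma^2N^{-3/8}$.
\end{proof}

\section{Discrete time system: lower bounds in expectation}\label{sec3}

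\subsection{A minimax problem in six variables}

We write the points of $\R^6$ as $z=(u,w)$, with $u=(u_1,u_2)$ and $w=(w_1^+,w_1^-,w_2^+,w_2^-)$. The subscripts $u$ and $w$ denote the corresponding components of a map. Fix smooth compactly supported functions $\theta,\eta:\R\to\R$ with $\theta(t)=t$ on $[-3,3]$ and $\eta(t)=t^2/2$ on $[-1,1]$. For $b,\omega>0$ let
\begin{align*}
f(t,y^+,y^-)&:=\frac12\big((y^+)^2+(y^-)^2\big)+b\,\theta(t)\big(\eta(y^+)-\eta(y^-)\big)-\frac12(|t|-3)_+^2,\\
\Phi&:=\omega u_1u_2-f(u_1,w_1^+,w_1^-)+f(u_2,w_2^+,w_2^-).
\end{align*}
For small $b$ the function $f$ is convex in $(y^+,y^-)$. It is also concave in $t$, because $\theta''$ vanishes on $[-3,3]$. Thus $\Phi$ is convex in $(u_1,w_2^+,w_2^-)$ and concave in $(u_2,w_1^+,w_1^-)$. Its saddle operator is monotone and has the form
\begin{align}\label{eq:op}
M(z)=z-\Pi_B(z)+(\omega Ju,0)+bH(z).
\end{align}
Here $Ju:=(u_2,-u_1)$, $\Pi_B$ is the projection onto $B:=[-3,3]^2\times\{0\}$, and $H$ is a fixed Lipschitz continuous map with $H(u,0)=0$. We fix $b\le1/10$ once and for all, so small that the above holds and $bH$ is $\frac14$-Lipschitz continuous. On $\{\|u\|\le3,\ \|w\|\le1\}$ the operator $M$ coincides with the quadratic map $P$ given by
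\begin{align*}
P_{u_i}(z):=\omega(Ju)_i-\frac b2\big((w_i^+)^2-(w_i^-)^2\big),\qquad P_{w_i^\pm}(z):=(1\pm bu_i)w_i^\pm.
\end{align*}
We start at $u^0=(1,0)$, $w^0=0$, and let $\xi$ be uniformly distributed on $\{-s,s\}^6$. Until the proof of Theorem \ref{thm:lower} we assume that the parameters are deterministic and
\begin{align}\label{eq:small}
0<s\le h,\qquad0<\omega\le hs,\qquad\gamma_k,\mu_k\in[0,h],\qquad(\mu_k)_{k\ge0}\text{ is nonincreasing}.
\end{align}
The constants $C$ below, and those implicit in $\Oo(\cdot)$, do not depend on $h$, $s$, $\omega$ or the schedule. The number $h\le1/100$ is an absolute constant, chosen small in terms of them.

The idea is the following. On the slow rotation $\omega J$, the correction term produces an inward drift of about $\mu\omega^2u$. It also gives the coordinate $w_i^\pm$ of $x^k$ a variance of about $\mu^2s^2+\mu^4s^2(1\pm bu_i)^2$. The leading terms cancel in $P_u$, and what remains is an outward drift of about $2b^2\mu^4s^2u$. Progress is thus possible only when $\mu^3$ is at most of order $\omega^2/s^2$.

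We record two elementary facts. First, $M$ is $\frac32$-Lipschitz continuous, and Lemma \ref{lem:conf} gives, for every realization of the noise and all $k\ge0$,
\begin{align}\label{eq:conf}
z^k\in\Gamma:=\{z:\dist(z,B)\le10s\},\qquad\|g^k\|\le20s,\qquad\|e^k\|\le20hs,\quad\text{where }e^k:=x^k-z^k.
\end{align}
Second,
\begin{align}\label{eq:res}
\|M(z)\|\ge\tfrac34\|w\|\quad\text{and}\quad\|M(z)\|\ge\tfrac14\omega\|u\|\qquad\forall z\in\R^6,
\end{align}
so that $0$ is the only zero of $M$. The first inequality follows from $\|bH(z)\|\le\|w\|/4$. For the second one, let $d$ be the $u$-component of $z-\Pi_B(z)$ and $v:=d+\omega Ju$. Then $\langle v,u\rangle=\langle d,u\rangle\ge\|d\|(3+\|d\|)\ge\|d\|\|u\|/2$, whence $\|d\|\le2\|v\|$ and $\omega\|u\|\le3\|v\|$. Moreover, $\|v\|\le\|M(z)\|+\|w\|/4\le\frac43\|M(z)\|$.

We will follow the iterates by means of the $C^3$ function
\begin{align*}
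V:=\phi\circ Q,\qquad Q(z):=\|u\|^2-\frac14\|w\|^2,\qquad\phi(t):=1-(1-t)_+^4.
\end{align*}
On the convex set $\Gamma$ its derivatives of orders one to three are bounded by $C$, and $-Cs^2\le V\le4\|u\|^2$. For $z\in\Gamma$ we have $\|w\|\le1/10$, and $\phi'(Q(z))=0$ if $\|u\|\ge3/2$. The Laplacian of $V$ is $\operatorname{tr}\nabla^2V=2\phi'(Q)+\phi''(Q)(4\|u\|^2+\frac14\|w\|^2)$. Hence, on $\Gamma$,
\begin{align}\label{eq:V}
\phi'(Q)\ge3\ \text{ and }\ \operatorname{tr}\nabla^2V\ge6\quad\text{if }\|u\|\le\tfrac1{10},\qquad\quad V\ge\tfrac1{50}\quad\text{if }\|u\|>\tfrac1{10}.
\end{align}

\subsection{The averaged drift}

We freeze the variable $z$ and consider the recursion
\begin{align}\label{eq:frozen}
\hat e^{j+1}:=-\mu_{j+1}\big(P(z+\hat e^j)+\xi_j\big).
\end{align}
For $j\le k$ let $P_{j,k}(z,e):=\E P(z+\hat e^k)$, where the recursion starts from $\hat e^j=e$, and let $\bar P_k(z):=P_{0,k}(z,0)$. These maps are polynomials, since $\xi$ takes finitely many values. We need error terms that vanish at the origin, and we obtain them from the Schwarz lemma. To this end we let $z$ range over
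\begin{align*}
\mathcal D:=\{(u,w)\in\C^2\times\C^4:\ \|u\|\le4,\ \|w\|\le20s\}.
\end{align*}
We extend $\langle\cdot,\cdot\rangle$ bilinearly and keep the formula $\nabla Q(z)=(2u,-w/2)$. For $z\in\mathcal D$ and $e\in\C^6$ with $\|e\|\le s$, the definition of $P$ and \eqref{eq:small} give
\begin{align}\label{eq:P}
\|P(z+e)\|\le Cs,\qquad\|P'(z+e)\|\le C,\qquad\|P_u'(z+e)\|\le Cs.
\end{align}
Consequently, if $\|\hat e^j\|\le s$, then $\|\hat e^{j+1}\|\le C\mu_{j+1}s\le Chs\le s$. Moreover, for fixed $\xi_j$, the step \eqref{eq:frozen} is $\frac12$-Lipschitz continuous on this ball. Finally, we set
\begin{align*}
\bar\mu:=\min\big\{\mu_0,(\omega/s)^{2/3}\big\}.
\end{align*}

\begin{lem}\label{lem:drift}
For all $k\ge2$ and all $z\in\Gamma$,
\begin{align*}
-\langle\nabla V(z),\bar P_k(z)\rangle\ge\frac1{10}\phi'(Q(z))\|w\|^2-C\omega^2(\bar\mu+\mu_{k-1}-\mu_k).
\end{align*}
\end{lem}

\begin{proof}
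Let $A:=\bar P_k-P$. By \eqref{eq:P}, $\|A_w\|\le Chs$ and $\|A_u\|\le Chs^2$ on $\mathcal D$. The linear maps $(u,w)\mapsto(u,-w)$ and $(u,w^+,w^-)\mapsto(-u,w^-,w^+)$ commute with $P$ and preserve the law of $\xi$. Hence they commute with $A$. It follows that $A_w(u,0)=0$, that $A_u$ is even in $w$, and that $A_u(0,0)=0$. Lemma \ref{lem:schwarz}, applied in the variable $w$, gives on $\mathcal D$
\begin{align}\label{eq:Aw}
\|A_w(u,w)\|\le Ch\|w\|\quad\text{and}\quad\|A_u(u,w)-A_u(u,0)\|\le Ch\|w\|^2.
\end{align}

Now let $z=(u,0)\in\mathcal D$, $\hat e^0=0$ and $z+\hat e^j=(\hat u^j,\hat w^j)$. Fix one coordinate $w_i^\pm$. Denote the corresponding coordinates of $\hat w^j$, $P(z+\hat e^j)$ and $\xi_j$ by $y_j$, $\ell_j$ and $\zeta_j$. Then
\begin{align*}
y_{j+1}=-\mu_{j+1}(\ell_j+\zeta_j),\qquad\ell_j=(1\pm b\hat u_i^j)y_j=\Oo(hs),\qquad\hat u^j=u+\Oo(h).
\end{align*}
The variable $\zeta_j$ is centered, independent of $\ell_j$, and $\zeta_j^2=s^2$. Therefore
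\begin{align*}
\E y_k^2=\mu_k^2\big(s^2+\E\ell_{k-1}^2\big)\quad\text{and}\quad\ell_{k-1}^2=\mu_{k-1}^2s^2\big((1\pm bu_i)^2+\Oo(h)\big).
\end{align*}
We subtract the identities for the two signs. With $\kappa:=\mu_k^2\mu_{k-1}^2s^2$ this gives
\begin{align*}
A_u(u,0)=\omega J(\E\hat u^k-u)-2b^2\kappa u+\Oo(h\kappa).
\end{align*}
Furthermore, $\E\hat u^k-u=-\mu_k\E P_u(z+\hat e^{k-1})=\Oo(\mu_k\omega+\mu_k\mu_{k-1}^2s^2)$, and
\begin{align*}
\omega\mu_k\mu_{k-1}^2s^2\le s^2\kappa+\omega^2\mu_{k-1}^2\le h\kappa+\omega^2\mu_{k-1}.
\end{align*}
Thus $A_u(u,0)+2b^2\kappa u=\Oo(h\kappa+\omega^2\mu_{k-1})$ on the complex ball $\|u\|\le4$. The left-hand side vanishes at $u=0$, so Lemma \ref{lem:schwarz} yields
\begin{align}\label{eq:Au}
\|A_u(u,0)+2b^2\kappa u\|\le C(h\kappa+\omega^2\mu_{k-1})\|u\|.
\end{align}

It suffices to prove the lemma for $z\in\Gamma$ with $\|u\|\le2$. For such $z$,
\begin{align*}
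-\langle\nabla Q(z),P(z)\rangle=\frac12\|w\|^2+\frac{3b}2\sum_{i=1}^2u_i\big((w_i^+)^2-(w_i^-)^2\big)\ge\frac15\|w\|^2.
\end{align*}
We combine this with \eqref{eq:Aw} and \eqref{eq:Au}, and use $\kappa\ge\mu_k^4s^2$. For small $h$ we get
\begin{align*}
-\langle\nabla Q(z),\bar P_k(z)\rangle\ge\frac1{10}\|w\|^2+\big(3b^2\mu_k^4s^2-C\omega^2\mu_k-C\omega^2(\mu_{k-1}-\mu_k)\big)\|u\|^2.
\end{align*}
The number $3b^2\mu_k^4s^2-C\omega^2\mu_k$ is negative only if $\mu_k\le C(\omega/s)^{2/3}$, and in that case $\mu_k\le C\bar\mu$. Multiplication by $\phi'(Q(z))\in[0,C]$ completes the proof.
\end{proof}

The following lemma shows that replacing $M(x^k)$ by $\bar P_k(z^k)$ costs only an error proportional to the recent step sizes.

\begin{lem}\label{lem:avg}
For all $k\ge0$,
\begin{align*}
\big|\E\langle\nabla V(z^k),M(x^k)-\bar P_k(z^k)\rangle\big|\le Chs^2\sum_{j=0}^{k-1}2^{j-k}\gamma_j.
\end{align*}
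\end{lem}

\begin{proof}
Fix $k$. For $0\le j\le k$ and real $e$ with $\|e\|\le20hs$, define
\begin{align*}
\tilde U_j(z,e):=\langle\nabla Q(z),P_{j,k}(z,e)-\bar P_k(z)\rangle\quad\text{and, for real }z,\quad U_j(z,e):=\phi'(Q(z))\tilde U_j(z,e).
\end{align*}
Let $z\in\mathcal D$, and run the recursions defining $P_{j,k}(z,e)$ and $\bar P_k(z)$ with the same noise. They differ by at most $Chs$ at time $j$, and hence by at most $Chs2^{j-k}$ at time $k$. By \eqref{eq:P}, the function $e\mapsto\langle\nabla Q(z),P(z+e)\rangle$ is $Cs$-Lipschitz continuous on $\|e\|\le s$. Thus $|\tilde U_j(\cdot,e)|\le Chs^22^{j-k}$ on $\mathcal D$.

By Cauchy's estimate, the gradient of $\tilde U_j(\cdot,e)$ is bounded by $Chs2^{j-k}$ on $\{\|u\|\le2,\ \|w\|\le10s\}$. On the rest of $\Gamma$, the factor $\phi'(Q)$ and its gradient vanish. Hence $U_j(\cdot,e)$ is Lipschitz continuous on $\Gamma$ with constant $Chs2^{j-k}$.

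If $\phi'(Q(z^j))\ne0$, then $M(x^j)=P(x^j)$ by \eqref{eq:conf}, so that $e^{j+1}=-\mu_{j+1}(P(z^j+e^j)+\xi_j)$. In all cases we therefore have
\begin{align*}
\E\big(U_{j+1}(z^j,e^{j+1})\,|\,\F_j\big)=U_j(z^j,e^j)\quad(j<k),\qquad U_k(z^k,e^k)=\langle\nabla V(z^k),M(x^k)-\bar P_k(z^k)\rangle.
\end{align*}
Since $e^0=0$ and $U_0(z^0,0)=0$, telescoping gives
\begin{align*}
\E U_k(z^k,e^k)=\sum_{j=0}^{k-1}\E\big(U_{j+1}(z^{j+1},e^{j+1})-U_{j+1}(z^j,e^{j+1})\big).
\end{align*}
The statement follows from $\|z^{j+1}-z^j\|\le20s\gamma_j$.
\end{proof}

\subsection{The lower bound}

\begin{prop}\label{prop:core}
There are absolute constants $h,c_*\in(0,1)$ such that, if \eqref{eq:small} holds and $K\omega^4\bar\mu^2\le c_*s^2$, then
\begin{align*}
\E\|M(x^k)\|^2\ge c_*\omega^2\quad\text{and}\quad\E\|M(z^k)\|^2\ge c_*\omega^2\qquad\text{for }0\le k\le K.
\end{align*}
\end{prop}

\begin{proof}
Write $z^k=(u^k,w^k)$, $v_k:=\E V(z^k)$ and $\pi_k:=\mathbb P(\|u^k\|>1/10)$. The covariance of $\xi$ is $s^2\Id$. Taylor's formula and \eqref{eq:conf} give
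\begin{align*}
\E(V(z^{k+1})\,|\,\F_k)\ge V(z^k)-\gamma_k\langle\nabla V(z^k),M(x^k)\rangle+\gamma_k^2T_k,
\end{align*}
where
\begin{align*}
T_k:=\frac{s^2}2\operatorname{tr}\nabla^2V(z^k)-C\|M(x^k)\|^2-Chs^3.
\end{align*}
We always have $T_k\ge-Cs^2$. If $\|u^k\|\le1/10$, then $\|M(x^k)\|\le C(\|w^k\|+hs)$ by \eqref{eq:op}--\eqref{eq:conf}, so \eqref{eq:V} gives $T_k\ge2s^2-C\|w^k\|^2$.

We take expectations and apply Lemmas \ref{lem:avg} and \ref{lem:drift}. On the event $\|u^k\|\le1/10$, the term $\frac1{10}\gamma_k\phi'(Q(z^k))\|w^k\|^2$ dominates $C\gamma_k^2\|w^k\|^2$, and elsewhere it is nonnegative. Hence there is an absolute constant $C_2\ge1$ such that, for $k\ge2$,
\begin{align}\label{eq:rec}
v_{k+1}\ge v_k+(2-C_2\pi_k)\gamma_k^2s^2-C\gamma_k\omega^2(\bar\mu+\mu_{k-1}-\mu_k)-Chs^2\gamma_k\sum_{j<k}2^{j-k}\gamma_j.
\end{align}

Let $v_*:=1/(100C_2)$. By \eqref{eq:V} we have $v_k\ge\pi_k/50-Cs^2$. For small $h$, the inequality $v_k\le v_*$ therefore implies $C_2\pi_k\le1$. Note also that $v_0=1$ and $|v_{k+1}-v_k|\le Ch$.

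Let $k_1\le K$ satisfy $v_{k_1}\le v_*$, and let $k_0$ be the smallest index such that $v_k\le v_*$ for all $k_0\le k\le k_1$. Then $k_0\ge2$ and $v_{k_0}\ge v_*-Ch$. From $2\gamma_j\gamma_k\le\gamma_j^2+\gamma_k^2$ and the monotonicity of $(\mu_k)_{k\ge0}$ we get
\begin{align*}
\sum_{k=k_0}^{k_1-1}\gamma_k\sum_{j<k}2^{j-k}\gamma_j\le h^2+\sum_{k=k_0}^{k_1-1}\gamma_k^2\quad\text{and}\quad\sum_{k=k_0}^{k_1-1}\gamma_k(\mu_{k-1}-\mu_k)\le h^2.
\end{align*}
We sum \eqref{eq:rec} and then minimize each summand over $\gamma_k$:
\begin{align*}
v_{k_1}\ge v_*-Ch+\sum_{k=k_0}^{k_1-1}\Big(\frac12\gamma_k^2s^2-C\gamma_k\omega^2\bar\mu\Big)\ge v_*-Ch-CK\frac{\omega^4\bar\mu^2}{s^2}\ge v_*-Ch-Cc_*.
\end{align*}
For small $h$ and $c_*$ we conclude that $v_k\ge v_*/2$ for all $k\le K$. Since $V\le4\|u\|^2$, this gives $\E\|u^k\|^2\ge v_*/8$. By \eqref{eq:conf}, the $u$-component of $x^k$ has second moment at least $v_*/16-(20hs)^2\ge v_*/32$. The statement now follows from \eqref{eq:res}, after decreasing $c_*$ if necessary.
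\end{proof}

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $0<\sigma\le LD$ and let $K$ satisfy $N\ge1$. Then $\mathcal P(L,D,\sigma)$ contains a problem such that, for every admissible schedule,
\begin{align*}
\min_{0\le k\le K}\E\|M(x^k)\|^2\ge c\sigma^2N^{-3/8}\quad\text{and}\quad\min_{0\le k\le K}\E\|M(z^k)\|^2\ge c\sigma^2N^{-3/8}.
\end{align*}
Its operator is the saddle operator of a convex-concave function on $\R^3\times\R^3$ with a unique saddle point, and its noise is uniformly distributed on the vertices of a cube.
\end{thm}

\begin{proof}
Let $h$ and $c_*$ be as in Proposition \ref{prop:core}, and set
\begin{align*}
c':=\min\{h^2,c_*\},\qquad s:=\frac{h\sigma}{LD},\qquad\omega:=c's(Ks^2)^{-3/16}.
\end{align*}
Since $Ks^2=h^2N\ge h^2$, we have $s\le h$, $\omega\le hs$ and $K\omega^4\bar\mu^2/s^2\le Ks^2(\omega/s)^{16/3}\le c_*$. With $M$, $z^0$ and $\xi$ as constructed above, consider the problem whose operator, starting point and noise are
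\begin{align}\label{eq:scale}
x\mapsto\frac{hLD}2M\Big(\frac{2x}D\Big),\qquad\frac D2z^0,\qquad\frac{hLD}2\xi.
\end{align}
It belongs to $\mathcal P(L,D,\sigma)$. Its iterates for an admissible schedule are $D/2$ times the iterates for $M$ with the parameters $hL\gamma_k,hL\mu_k\in[0,h]$. By Proposition \ref{prop:core}, both minima are at least $c_*(hLD/2)^2\omega^2\ge c\sigma^2N^{-3/8}$.
\end{proof}

\begin{rmk}\rm
Selecting the best iterate after the run does not help in the worst case. Take the product of $d$ independent copies of \eqref{eq:scale}, with points, operator values and noise multiplied by $d^{-1/2}$. This problem again belongs to $\mathcal P(L,D,\sigma)$. By \eqref{eq:conf}, \eqref{eq:res} and the proof of Proposition \ref{prop:core}, $\|M(x^k)\|^2$ is at least $c\sigma^2N^{-3/8}$ times an average of $d$ independent variables with values in $[0,25]$ and mean at least $v_*/32$. For each admissible schedule, Hoeffding's inequality then gives $\min_{k\le K}\|M(x^k)\|^2\ge c\sigma^2N^{-3/8}$ with probability at least $1-(K+1)e^{-cd}$.
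\end{rmk}

\begin{rmk}\rm
The outward drift in \eqref{eq:Au} is proportional to $\mu_k^2\mu_{k-1}^2$, so the proof relies on the monotonicity of the correction parameter, which is also assumed in \cite{BS}. The Extragradient method is the case of \eqref{OG} in which $\gamma_k=\mu_k=0$ for all even $k$, and Theorem \ref{thm:lower} does not cover it. Nor does it cover parameters that depend on the observed samples. We leave both cases open.
\end{rmk}

\section{Constant correction parameter}\label{sec4}

The discrete results of \cite{BS} concern constant parameters. In that case the exact exponent is smaller.

\begin{thm}\label{thm:const}
There are absolute constants $c,C,N_0>0$ such that the following statements hold for $0<\sigma\le LD$ and $N\ge N_0$.
\begin{enumerate}[(i)]
\item For $\mu_k:=N^{-1/6}/L$, $\gamma_k:=N^{-1/2}/L$ and every problem in $\mathcal P(L,D,\sigma)$,
\begin{align*}
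\E\left(\frac1{K-1}\sum_{k=2}^K\|M(x^k)\|^2\right)\le C\sigma^2N^{-1/3}.
\end{align*}
\item There is a problem in $\mathcal P(L,D,\sigma)$ on $\R^7$ such that, for every admissible schedule with constant $\mu_k$ and all $k\le K$, both $\E\|M(x^k)\|^2$ and $\E\|M(z^k)\|^2$ are at least $c\sigma^2N^{-1/3}$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Take $L=1$ and write $\mu:=N^{-1/6}$ and $\gamma:=\mu^3$. We apply Lemma \ref{lem:stage} with $a=0$, $a'=K+1$ and $p=x^*$. Here $\varrho\le2\mu\sigma$, $\delta^2\le C\mu^2\sigma^2$ and $D^2=K\gamma\mu^3\sigma^2$. Hence $\sum_{k=2}^Kr_k^2\le CK\mu^2\sigma^2$. By Lemma \ref{lem:smooth}(i) and \eqref{eq:g}, $\|M(x^k)\|_2\le C(r_k+\mu\sigma)$, and the statement follows.

(ii) Take $h$, $c'$ and $s$ as in the proof of Theorem \ref{thm:lower}, decreasing $h$ if necessary, and let $\omega:=c's(Ks^2)^{-1/6}\le hs$. We append to \eqref{eq:op} a seventh, uncoupled coordinate with operator $m(t):=t+|t|/4$, starting value $-s$ and independent noise uniform on $\{-s,s\}$. In view of the scaling \eqref{eq:scale}, it suffices to prove the lower bound $c\omega^2$ for $\gamma_k\in[0,h]$ and $\mu_k=\mu\in[0,h]$.

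If $\mu\le\omega/s$, then $K\omega^4\bar\mu^2/s^2\le Ks^2(\omega/s)^6\le c_*$, and Proposition \ref{prop:core} applies to the first six coordinates.

Let $\mu>\omega/s$, and let $x^k,z^k,g^k$ now denote seventh coordinates. By Lemma \ref{lem:conf} with $B=\{0\}$, we have $|g^k|\le20s$. For $k\ge1$ put $\beta:=\gamma_{k-1}+\mu$. Then $|x^k-x^{k-1}|\le40\beta s$. Moreover, $x^k$ is the sum of an $\F_{k-1}$-measurable variable and $\beta s$ times an independent random sign, so $\E|x^k|\ge\beta s$. Hence $\E|m(x^{k-1})|\le C\E|x^k|$, and
\begin{align*}
\E m(x^k)=\E z^k-\mu\E m(x^{k-1})+\frac14\E|x^k|\ge\E z^k+\Big(\frac14-Ch\Big)\E|x^k|\ge\E z^k+\frac{\mu s}8.
\end{align*}
The resulting inequality also holds for $k=0$. Thus $\E z^{k+1}+\mu s/8\le(1-\gamma_k)(\E z^k+\mu s/8)$, and by induction $\E z^k\le-\mu s/8$ for all $k$. Since $|m(t)|\ge\frac34|t|$, both $\E|m(z^k)|$ and $\E|m(x^k)|$ are at least $3\mu s/32\ge3\omega/32$. Jensen's inequality concludes the proof.
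\end{proof}

\appendix
\section{Appendix}

We collect three elementary results used above. The first one is a standard property of the Yosida approximation.

\begin{lem}\label{lem:yosida}
Let $T:\R^n\to\R^n$ be monotone and $1$-Lipschitz continuous, $0<\gamma\le\mu$ and $p^0\in\R^n$. Define $q^k:=(\Id+\mu T)^{-1}(p^k)$, $v^k:=T(q^k)$ and $p^{k+1}:=p^k-\gamma v^k$. Then $\|v^k\|\le\|T(p^0)\|$ and $\|T(p^k)\|\le(1+\mu)\|T(p^0)\|$ for all $k\ge0$.
\end{lem}

\begin{proof}
We have $p^k-q^k=\mu v^k$. Monotonicity at $p^0$ and $q^0$ gives $\|v^0\|\le\|T(p^0)\|$. With $d:=v^{k+1}-v^k$, monotonicity at $q^{k+1}$ and $q^k$ gives $\gamma\langle d,v^k\rangle\le-\mu\|d\|^2$. Hence $\|v^{k+1}\|^2-\|v^k\|^2\le(1-2\mu/\gamma)\|d\|^2\le0$. Finally, $\|T(p^k)-v^k\|\le\mu\|v^k\|$.
\end{proof}

\begin{lem}\label{lem:conf}
Let $M=\Id-\Pi_B+S$, where $B$ is nonempty, closed and convex, $S$ is $\frac12$-Lipschitz continuous, and $\|S\|\le s$ on $B$. Suppose that $\dist(z^0,B)\le s$, $\|\xi_k\|\le3s$ and $\gamma_k,\mu_k\in[0,1/100]$ for all $k$. Then the iterates of \eqref{OG} satisfy $\dist(z^k,B)\le10s$ and $\|g^k\|\le20s$ for all $k\ge0$.
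\end{lem}

\begin{proof}
The operator $M$ is $\frac32$-Lipschitz continuous. Assume that $\dist(z^k,B)\le10s$ and $\|g^{k-1}\|\le20s$. Then $g^k=z^k-\Pi_B(z^k)+r$, where
\begin{align*}
\|r\|\le\|S(z^k)\|+\tfrac32\mu_k\|g^{k-1}\|+\|\xi_k\|\le6s+\tfrac3{10}s+3s\le10s.
\end{align*}
Hence $\|g^k\|\le20s$ and $\|z^{k+1}-\Pi_B(z^k)\|\le10(1-\gamma_k)s+10\gamma_ks=10s$.
\end{proof}

\begin{lem}\label{lem:schwarz}
Let $F:\C^p\to\C^q$ be a polynomial map with $F(0)=0$ and $\|F(y)\|\le\alpha$ for $\|y\|\le R$. Then $\|F(y)\|\le\alpha\|y\|/R$ on this ball. If $F$ is even, then $\|F(y)\|\le\alpha\|y\|^2/R^2$ on this ball.
\end{lem}

\begin{proof}
Let $y\ne0$ and let $\ell$ be a linear functional of norm one. Take $\nu=1$ in general, and $\nu=2$ if $F$ is even. The function $\zeta\mapsto\zeta^{-\nu}\ell(F(\zeta Ry/\|y\|))$ is a polynomial bounded by $\alpha$ on the unit circle, and hence on the unit disc. It remains to evaluate it at $\zeta=\|y\|/R$.
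\end{proof}

\end{document}
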